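# Sharp sensitivity estimates for second-order dynamics with Hessian-driven damping and linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In real Hilbert spaces, we ask how far an error in the data can displace a trajectory of the system $\ddot x+\nabla^2f(x)\dot x+A^*(Ax-b)=0$. We assume that $\nabla^2 f$ is Lipschitz continuous on bounded sets and that $\alpha\,\mathrm{Id}\le\nabla^2f\le\gamma\,\mathrm{Id}$, where $0<\alpha<\gamma$. The limit, when it exists, is a Lipschitz function of the initial data. We show that the worst-case amplification of an initial error at time $t$, over all such $f$ and all bounded $A$, is nevertheless of exact order $t^\sigma$, where
$$\sigma=\frac12\Big(\frac{\sqrt\gamma-\sqrt\alpha}{\sqrt\gamma+\sqrt\alpha}\Big)^2 .$$
Errors in $b$ are amplified at the exact order $t^{\sigma+1/2}$. The primal component of the Arrow–Hurwicz system forgets its initial data at the exact order $t^{\sigma-1/2}$. Over all times, the worst-case amplification of an initial error is of exact order $(\operatorname{cond}A)^{2\sigma}$ for $A$ with closed range, and it is exponential in the rank for $A$ of finite rank. The upper bounds come from a monotonicity formula, and the lower bounds from its equality case.

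**Key words.** Hessian-driven damping, Arrow–Hurwicz system, sensitivity to initial data, Lyapunov analysis, sharp exponents

**AMS subject classifications.** 34D10, 37N40, 65K05, 90C25, 90C31

## 1. Introduction

Let $X,Y$ be real Hilbert spaces, let $A:X\to Y$ be linear and bounded, and let $b\in Y$. Let $f:X\to\mathbb R$ be a $\mathcal C^2$ function with $\alpha\,\mathrm{Id}\le\nabla^2f\le\gamma\,\mathrm{Id}$, where $0<\alpha<\gamma$, and with $\nabla^2f$ Lipschitz continuous on bounded sets. Niederländer [9] introduced the inertial dynamics
$$\ddot x+\nabla^2f(x)\dot x+A^*(Ax-b)=0\tag{ID}$$
in order to solve
$$\inf\{f(x)\mid Ax=b\}.\tag{P}$$
Suppose that $S=\{x\mid A^*(Ax-b)=0\}$ is non-empty. By [9, Theorem 4.4], the solution issued from $(x_0,v_0)$ converges strongly to the minimizer over $S$ of $f-\langle v_0+\nabla f(x_0),\cdot\rangle$. A feasible problem (P) is thus solved by preselecting $v_0=-\nabla f(x_0)$. An error of size $\delta$ in this preselection moves the limit by at most $\delta/\alpha$.

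Any computation stops at a finite time, which raises the following question. *Is the whole trajectory as insensitive to such an error as its limit, with a constant that depends only on $\alpha$ and $\gamma$?* For quadratic $f$ it is. We show that for general $f$ it is not, however close $\gamma$ is to $\alpha$, and we determine the exact loss.

**Motivation and perspectives.** The question is connected with three lines of earlier work.

*Primal-dual dynamics.* The system (ID) results from eliminating $\lambda$ in the Arrow–Hurwicz system [2]
$$\dot x+\nabla f(x)+A^*\lambda=0,\qquad\dot\lambda=Ax-b.\tag{AH}$$
The flow of (AH) is non-expansive [4, 10]. This controls a velocity error $A^*\lambda$ by $\|\lambda\|$, so the resulting bound involves the reciprocal of the least positive singular value of $A$. Exponential stability estimates such as those of Qu and Li [12] also degenerate with that singular value. The best pointwise bound we know that is uniform in $A$ is the factor $\sqrt t$ given by the standard energy argument; see Proposition 2.1.

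*Dynamics with variable metric.* Without inertia, (ID) becomes
$$\nabla^2f(x)\dot x+A^*(Ax-b)=0,\tag{SD}$$
the mirror flow of a least squares objective. Vansover-Hager, Schliserman, Schlisselberg, and Koren [13] showed that, for general convex objectives, mirror descent can amplify initial errors exponentially in time, even with a well-conditioned mirror map. For (SD) we find polynomial growth with an explicit optimal exponent.

When $f=\|\cdot\|^2/2$, the system (SD) is Showalter's regularization method, in which an error in $b$ is amplified by at most $\sqrt t$ [6]. For convex penalties, Apidopoulos, Molinari, Rosasco, and Villa [1] compare noisy trajectories with the exact minimizer under a source condition. Here we compare two arbitrary trajectories and impose no such condition.

*Non-autonomous forms.* The difference of two solutions of (SD) obeys, after a change of variables, an evolution equation governed by symmetric forms with uncontrolled time dependence. Disser, ter Elst, and Rehberg [5] showed that the energy estimate for such equations improves by an amount that is not explicit. Fackler [7] disproved maximal regularity for them by prescribing a solution first and deriving the form from it. Our examples are built in the same order. Obtaining an optimal exponent from a monotonicity formula and its equality case follows the elliptic precedent of Piccinini and Spagnolo [11].

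**Presentation of the results.** Set
$$\sigma=\frac12\Big(\frac{\sqrt\gamma-\sqrt\alpha}{\sqrt\gamma+\sqrt\alpha}\Big)^2\in\Big(0,\frac12\Big).$$
Throughout, $C$ and $c$ denote positive constants that depend only on $\alpha$ and $\gamma$. For two solutions $x,y$ of (ID), write
$$\delta=\|x(0)-y(0)\|+\|\dot x(0)-\dot y(0)\|.$$
If $x$ and $y$ correspond to right-hand sides $b$ and $b'$, we prove that
$$\|x(t)-y(t)\|\le C(1+t)^{\sigma}\delta+C(1+t)^{\sigma+1/2}\|b-b'\|,\qquad t\ge0.$$
Neither feasibility nor a Lagrange multiplier is needed. Both powers of $t$ are attained, up to a constant and for all large $t$, by one pair $(f,A)$ on $\ell^2$ with $\nabla^2f$ globally Lipschitz. The solutions that attain them depend on $t$.

For $b=b'$ and $A\ne0$ we further obtain
$$\sup_{t\ge0}\|x(t)-y(t)\|\le C(\operatorname{cond}A)^{2\sigma}\delta\qquad\text{and}\qquad\sup_{t\ge0}\|x(t)-y(t)\|\le C^{\operatorname{rank}A}\,\delta .$$
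The first bound requires closed range, and $\operatorname{cond}A=\|A\|\|A^\dagger\|$ with $A^\dagger$ the pseudo-inverse. The second requires finite rank. The power $2\sigma$ is optimal, and growth that is exponential in the rank does occur.

Finally, let $S\neq\emptyset$ and restrict the initial data to a bounded set. Then trajectories depend on their initial data in a $(1-\sigma)$-Hölder way, uniformly in time and independently of the modulus of continuity of $\nabla^2f$. The dependence is Lipschitz if the constant may involve that modulus. We do not know whether the Hölder exponent $1-\sigma$ is optimal.

**Organization of the paper.** Section 2 collects the elementary estimates. Section 3 proves the monotonicity formula and the growth bounds, and section 4 derives the bounds that are uniform in time. The matching examples are constructed in section 5. Section 6 treats (AH) and (SD).

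## 2. General properties

Our standing assumptions are:

- (A1) $f\in\mathcal C^2(X)$, and $\nabla^2f$ is Lipschitz continuous on bounded sets;
- (A2) $A\in\mathcal B(X,Y)$ and $b\in Y$;
- (A3) $\alpha\,\mathrm{Id}\le\nabla^2f(x)\le\gamma\,\mathrm{Id}$ for all $x\in X$, where $0<\alpha<\gamma$.

They ensure that (ID) has a unique global solution for all initial data [9, Theorem 2.1].

Replacing $x(t)$ by $x(t/\sqrt{\alpha\gamma})$ divides $f$, $A$, and $b$ by $\sqrt{\alpha\gamma}$. It does not change $\sigma$, $S$, $\operatorname{cond}A$, or $\operatorname{rank}A$. We therefore **assume from now on that $\alpha\gamma=1$**, and we put
$$K=A^*A,\qquad\mu=\frac{\alpha+\gamma}2>1,\qquad a=\mu+1,\qquad\text{so that}\quad\frac1a=\frac12-\sigma .$$

Let $x,y$ solve (ID) with right-hand sides $b,b'$. Set
$$e=x-y,\qquad g=\nabla f(x)-\nabla f(y),\qquad p=\dot e+g,\qquad d=b-b'.$$
Then $(e,p,g)$ solves the difference system
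$$\dot e=p-g,\qquad\dot p=-Ke+A^*d,\qquad\langle g-\alpha e,g-\gamma e\rangle\le0.\tag{DS}$$
The last condition is the usual sector inequality (cf. [8]). It holds because $g=He$ for a self-adjoint $H$ with spectrum in $[\alpha,\gamma]$. By a solution of (DS) we mean any triple satisfying it with $e,p$ of class $\mathcal C^1$ and $g$ continuous.

Expanding the squares gives
$$\begin{aligned}\langle g-\alpha e,g-\gamma e\rangle&=\|g+e\|^2-2a\langle g,e\rangle=\|g-\mu e\|^2-\tfrac14(\gamma-\alpha)^2\|e\|^2=\tfrac a2\,Q(e,g),\\ \text{where}\quad Q(e,g)&=\|g-e\|^2-2\sigma\|g+e\|^2 .\end{aligned}\tag{2.1}$$
In particular, solutions of (DS) satisfy $\langle g,e\rangle\ge\alpha\|e\|^2$ and $\|g\|\le\gamma\|e\|$.

We measure solutions with a quadratic version of Peetre's $K$-functional [3]. For $r>0$, let $J_r=(\mathrm{Id}+rK)^{-1}$ and
$$N_r^2=\|e\|^2+r\langle J_rp,p\rangle=\|e\|^2+\min_{\lambda\in Y}\big\{\|\lambda\|^2+r\|p-A^*\lambda\|^2\big\}.\tag{2.2}$$
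The minimum is attained at $\lambda=rAJ_rp$, for which $p-A^*\lambda=J_rp$. As functions of $r$, $N_r^2$ is non-decreasing and $N_r^2/r$ is non-increasing. Hence changing $r$ by a bounded factor changes $N_r$ by a bounded factor. For the difference of two solutions of (ID), we have $N_r(0)^2\le Cr\delta^2$ whenever $r\ge1$.

**Proposition 2.1.** *Let $(e,p,g)$ solve (DS) with $d=0$. Then, for $0\le s<t$,*
$$\|e(t)\|^2+\alpha\int_s^t\|e(\tau)\|^2\,d\tau\le N_{(t-s)/\alpha}(s)^2 .$$

*Proof.* With $u(\tau)=\int_s^\tau e$, we have $\dot e+g+Ku=p(s)$. Take the inner product with $2e=2\dot u$ and integrate:
$$\|e(t)\|^2+2\alpha\int_s^t\|e\|^2+\|Au(t)\|^2\le\|e(s)\|^2+2\langle p(s),u(t)\rangle .$$
For any $\lambda\in Y$, the last term is at most
$$\|\lambda\|^2+\|Au(t)\|^2+\frac{t-s}\alpha\|p(s)-A^*\lambda\|^2+\alpha\int_s^t\|e\|^2 .$$
Minimizing over $\lambda$ gives the claim. ∎

Thus, for $b=b'$ and $t\geq1$, the quadratic mean of $\|x-y\|$ over $[0,t]$ is at most $C\delta$, while the pointwise bound obtained is $C\sqrt t\,\delta$. Any amplification must take the form of short bursts. The next lemma shows that it also requires a varying Hessian.

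**Lemma 2.2.** *Let $x,y$ solve (ID) with $b=b'$. Suppose both remain in a convex set on which $\nabla^2f$ is $M$-Lipschitz. Then*
$$V=\langle g,e\rangle+2\langle e,\dot e\rangle+\frac2\alpha\big(\|\dot e\|^2+\|Ae\|^2\big)$$
*satisfies $V\ge c(\|e\|^2+\|\dot e\|^2)$ and $\dot V\le CM(\|\dot x\|+\|\dot y\|)V$.*

*Proof.* The lower bound follows from $\langle g,e\rangle\ge\alpha\|e\|^2$ and Young's inequality. Since $\ddot e=-\dot g-Ke$,
$$\dot V=\langle g,\dot e\rangle-\langle\dot g,e\rangle+2\|\dot e\|^2-2\|Ae\|^2-\frac4\alpha\langle\dot g,\dot e\rangle .$$
Let $H=\nabla^2f(x)$. Then $\|g-He\|\le M\|e\|^2$ and $\|\dot g-H\dot e\|\le M\|e\|\|\dot y\|$. By the symmetry of $H$, the first two terms sum to at most $M\|e\|^2(\|\dot e\|+\|\dot y\|)$. The last term is at most $-4\|\dot e\|^2+4\alpha^{-1}M\|e\|\|\dot e\|\|\dot y\|$. It remains to use $\|\dot e\|\le\|\dot x\|+\|\dot y\|$. ∎

*Remark 2.3.* If $f$ is quadratic, then $M=0$. For $x(0)=y(0)$, Lemma 2.2 then gives $\sup_t\|x(t)-y(t)\|\le C\|\dot x(0)-\dot y(0)\|$, whatever the operator $A$.

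## 3. Growth estimates

To estimate a solution at time $t$, we follow $N_\varrho$ on an earlier interval, with $\varrho$ comparable to the time remaining until $t$. The best exponent is obtained when $\varrho$ decreases at a speed close to $a$.

**Theorem 3.1.** *Let $(e,p,g)$ solve (DS). For $0\le s\le t$ and $r\ge1$, put $r'=r+t-s$. Then*
$$N_r(t)\le C\Big(\frac r{r'}\Big)^{1/2-\sigma}\big(N_{r'}(s)+r'\|d\|\big).\tag{3.1}$$

*Proof.* Let $C_1\ge4$ be a constant to be fixed below. Define $\varrho$ on $[s,t]$ by
$$\dot\varrho=-\theta,\qquad\theta=a+\frac{C_1}\varrho,\qquad\varrho(t)=C_1r .$$
Then $\varrho\ge C_1$ and $a\le\theta\le a+1$. In particular, $\varrho(\tau)$ is comparable to $r+t-\tau$.

Write $J=J_\varrho$, $N=N_\varrho$, and $w=Jp$, so that $\varrho Kw=p-w$. By (2.2),
$$N^2=\|e\|^2+\varrho\|w\|^2+\varrho^2\|Aw\|^2 .$$
Since $\varrho\ge4$, the function
$$W=N^2-2\langle w,e\rangle$$
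lies between $N^2/2$ and $3N^2/2$.

The identities $\partial_\varrho(\varrho J_\varrho)=J_\varrho^2$ and $\partial_\varrho J_\varrho=-KJ_\varrho^2$ give
$$\frac d{d\tau}\big(\varrho\langle w,p\rangle\big)=-\theta\|w\|^2-2\langle p-w,e\rangle+2\varrho\langle Aw,d\rangle\tag{3.2}$$
and $\dot w=KJ(\theta w-e)+JA^*d$. Using also $\dot e=p-g$, we find that the terms containing $p$ cancel in
$$\dot W+\frac2\varrho W=-\theta\|w\|^2+2\langle w,e+g\rangle-2\langle e,g\rangle+R_1+R_2,\tag{3.3}$$
where
$$\begin{aligned}R_1&=\frac2\varrho\Big(\|e\|^2-2\langle w,e\rangle-\langle\varrho KJ(\theta w-e),e\rangle\Big),\\ R_2&=2\varrho\langle Aw,d\rangle-2\langle JA^*d,e\rangle .\end{aligned}$$

Let $z=(e+g)/a$. By (2.1), $2\langle e,g\rangle\ge a\|z\|^2$. The first three terms on the right of (3.3) therefore sum to at most
$$-a\|w-z\|^2-\frac{C_1}\varrho\|w\|^2 .\tag{3.4}$$
Moreover, $\|e\|\le\|e+g\|=a\|z\|$, $\|\varrho KJ\|\le1$, and $\theta\le a+1$. Hence
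$$|R_1|\le\frac{C_2}\varrho\big(\|w-z\|^2+\|w\|^2\big),$$
where $C_2$ depends only on $a$ and not on $C_1$. Fix $C_1=\max\{4,C_2\}$. Then $C_2/\varrho\le1\le a$, so $R_1$ is absorbed by (3.4).

Since $\|JA^*\|\le1/(2\sqrt\varrho)$, we also have $|R_2|\le3N\|d\|$. Altogether,
$$\dot W+\frac2\varrho W\le5\|d\|\sqrt W .$$
The function $\Phi=(a\varrho+C_1)^{-1/a}$ satisfies $\dot\Phi=\Phi/\varrho$. Consequently,
$$\Phi(t)\sqrt{W(t)}\le\Phi(s)\sqrt{W(s)}+\frac52\|d\|\int_s^t\Phi(\tau)\,d\tau .$$
Now $\Phi(\tau)$ is comparable to $(r+t-\tau)^{\sigma-1/2}$, so the integral is at most $C(r')^{\sigma+1/2}$. Also, $\sqrt{W(t)}$ is comparable to $N_r(t)$, and $\sqrt{W(s)}$ to $N_{r'}(s)$. This proves (3.1). ∎

Taking $r=1$ and $s=0$, and using (2.2), we obtain the main upper bound.

**Corollary 3.2.** *Let $x,y$ solve (ID) with right-hand sides $b,b'$. For all $\lambda\in Y$ and $t\ge0$,*
$$\|x(t)-y(t)\|\le C(1+t)^\sigma\Big(\frac{\|e(0)\|+\|\lambda\|}{\sqrt{1+t}}+\|p(0)-A^*\lambda\|+\sqrt{1+t}\,\|b-b'\|\Big).$$
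*In particular, $\|x(t)-y(t)\|\le C(1+t)^\sigma\delta+C(1+t)^{\sigma+1/2}\|b-b'\|$.*

## 4. Estimates that are uniform in time

In this section, $x$ and $y$ solve (ID) with the same right-hand side.

### 4.1. Dependence on the constraints

The next proof shows that amplification accumulates only over the time scales that are present in the spectrum of $K$.

**Theorem 4.1.** *Let $A\ne0$.*

*(i) If $A$ has closed range, then $\sup_{t\ge0}\|x(t)-y(t)\|\le C(\operatorname{cond}A)^{2\sigma}\delta$.*

*(ii) If $A$ has finite rank $m$, then $\sup_{t\ge0}\|x(t)-y(t)\|\le C^m\delta$.*

*Proof.* Fix $T\ge1$. For $r\ge1$, consider the finite quantity
$$\Theta(r)=\delta^2+\sup_{0\le t\le T}\frac{N_r(t)^2}r .$$
Then $\|e\|^2\le\Theta(1)$ on $[0,T]$. For $0\le\ell\le t$, inequality (3.1) reads
$$\frac{N_r(t)^2}r\le C\Big(\frac{r+\ell}r\Big)^{2\sigma}\frac{N_{r+\ell}(t-\ell)^2}{r+\ell}.$$
The choices $\ell=\min\{t,r'-r\}$ and $\ell=t$ yield, respectively,
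$$\Theta(r)\le C\Big(\frac{r'}r\Big)^{2\sigma}\Theta(r')\quad(1\le r\le r'),\qquad\qquad\Theta(r)\le C\delta^2\quad(r\ge T).\tag{4.1}$$

We claim that, for $1\le r\le r'$,
$$\Theta(r)\le C\,\Theta(r')\quad\text{if $K$ has no spectrum in }(1/r',1/r).\tag{4.2}$$
Indeed, let $\Lambda\ge1$. Every $k$ in the spectrum satisfies $k\le1/r'$ or $k\ge1/r$, and in either case
$$\frac1{1+\Lambda rk}\le\frac2{1+r'k}+\frac2\Lambda\cdot\frac1{1+rk}.$$
By the spectral theorem, $\Theta(\Lambda r)\le2\Theta(r')+2\Theta(r)/\Lambda$. Hence, by (4.1),
$$\Theta(r)\le2C\Lambda^{2\sigma}\Theta(r')+2C\Lambda^{2\sigma-1}\Theta(r).$$
Since $2\sigma<1$, we can fix $\Lambda$ so that $2C\Lambda^{2\sigma-1}\le1/2$. This gives (4.2).

(i) Let $r_1=\max\{1,\|A\|^{-2}\}$, $r_2=\max\{1,\|A^\dagger\|^2\}$, and $r_3=\max\{r_2,T\}$. The spectrum of $K$ lies in $\{0\}\cup[\|A^\dagger\|^{-2},\|A\|^2]$. Apply (4.2) to the pairs $(1,r_1)$ and $(r_2,r_3)$, and (4.1) to the pair $(r_1,r_2)$ and at $r_3$. Since $r_2/r_1\le(\operatorname{cond}A)^2$, we get $\Theta(1)\le C(\operatorname{cond}A)^{4\sigma}\delta^2$.

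(ii) The reciprocals of the positive eigenvalues of $K$ divide $[1,T]$ into at most $m+1$ intervals, and (4.2) applies to each of them. Hence $\Theta(1)\le C^{m+2}\delta^2$, which is the claim after enlarging $C$.

Both bounds are independent of $T$. ∎

### 4.2. Bounded sets of initial data

Let $\xi\in S$. Suppose that
$$\|x(0)-\xi\|+\|\dot x(0)\|+\|A(x(0)-\xi)\|\le R,\quad\text{and likewise for }y.\tag{4.3}$$
For $E=\|\dot x\|^2+\|A(x-\xi)\|^2$, relations (2.1) and (3.3) of [9] give
$$\dot E+2\alpha\|\dot x\|^2\le0,\qquad\frac d{dt}\Big(\langle x-\xi,\dot x\rangle+D_f(\xi,x)+\frac E\alpha\Big)+E\le0 .$$
Here $D_f(\xi,x)=f(\xi)-f(x)-\langle\nabla f(x),\xi-x\rangle$ is the Bregman distance. The expression in parentheses is at least $\alpha\|x-\xi\|^2/4$, and at $t=0$ it is at most $CR^2$. Thus $\int_0^\infty E\le CR^2$. As $E$ is non-increasing, we obtain, for a constant $C_0=C_0(\alpha,\gamma)$,
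$$\|x(t)-\xi\|\le C_0R,\qquad E(t)\le\frac{CR^2}{1+t},\qquad\int_{t/2}^t\|\dot x\|\le\Big(\frac{t\,E(t/2)}{4\alpha}\Big)^{1/2}\le CR .\tag{4.4}$$
The same bounds hold for $y$.

**Theorem 4.2.** *Let $\xi\in S$ and assume (4.3). Then*

*(i) $\sup_{t\ge0}\|x(t)-y(t)\|\le CR^\sigma\delta^{1-\sigma}$;*

*(ii) $\sup_{t\ge0}\|x(t)-y(t)\|\le C(1+\|A\|)\exp(CMR)\,\delta$, where $M$ is a Lipschitz constant of $\nabla^2f$ on the closed ball of radius $C_0R$ about $\xi$.*

*Proof.* (i) We may assume that $0<\delta\le2R$. Put $\eta=\delta/(8R)\le1/4$. If $\eta t<1$, Corollary 3.2 gives the claim. Suppose then that $r=\eta t\ge1$.

Apply Theorem 3.1 on $[0,t-r]$ and Proposition 2.1 on $[t-r,t]$:
$$\int_{t-r}^t\|e\|^2\le CN_r(t-r)^2\le C\eta^{1-2\sigma}\,t\,\delta^2 .$$
Hence $\|e(\tau)\|\le C\eta^{-\sigma}\delta$ for some $\tau\in[t-r,t]$.

The triple $(\dot x,\,-K(x-\xi),\,\nabla^2f(x)\dot x)$ also solves (DS) with $d=0$. By (2.2), its norms satisfy $N_\varrho^2\le E$ for every $\varrho>0$. Apply Theorem 3.1 to it on $[t/2,t-r]$ and Proposition 2.1 on $[t-r,t]$. With (4.4), this gives
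$$\|x(t)-x(\tau)\|^2\le r\int_{t-r}^t\|\dot x\|^2\le Cr\,\eta^{1-2\sigma}E(t/2)\le C\eta^{2-2\sigma}R^2 .$$
The same holds for $y$. Therefore
$$\|e(t)\|\le C\big(\eta^{-\sigma}\delta+\eta^{1-\sigma}R\big)\le CR^\sigma\delta^{1-\sigma}.$$

(ii) By Corollary 3.2, it suffices to consider $t\ge1$. Proposition 2.1 and Theorem 3.1 give
$$\int_0^t\|e\|^2+N_1(0)^2+N_1(t)^2\le Ct\delta^2 .$$
We also have $\|p\|^2\le(1+\|A\|^2)N_1^2$ and
$$\frac d{dt}\langle e,p\rangle=\|\dot e\|^2+\langle\dot e,g\rangle-\|Ae\|^2 .$$
Integrating this identity shows that $\int_0^t\|\dot e\|^2\le C(1+\|A\|^2)t\delta^2$. The function $V$ of Lemma 2.2 thus satisfies $V(s)\le C(1+\|A\|^2)\delta^2$ at some $s\in[t/2,t]$. Lemma 2.2 and the last bound in (4.4) then give $V(t)\le\exp(CMR)V(s)$. ∎

## 5. Optimality of the estimates

We look for solutions that make the leading term in (3.4) vanish. Neglect inertia, so that $g=p$, and consider an eigenvector of $K$ with eigenvalue $k$. With $\varrho=a(T-t)$, the condition $w=z$ becomes an ordinary differential equation. It is solved by $p=(s+1/a)\exp(-s)$, where $s=k(T-t)$.

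The first lemma superposes these profiles so that the sector inequality holds up to an additive constant.

**Lemma 5.1.** *There is $T_0=T_0(\alpha,\gamma)$ with the following property. For $T\ge T_0$ and $\nu\in\{\sigma,2\sigma\}$, there exist a diagonal $n\times n$ matrix $K$ with diagonal entries in $[1/T,1]$ and smooth functions $e,p,g:[0,T]\to\mathbb R^n$, vanishing on $[0,T/2]$, such that*
$$\dot e=p-g,\qquad\dot p=-Ke,\qquad Q(e,g)\le C\ \text{ on }[0,T],\qquad\|e(T)\|^2\ge cT^\nu .$$
*For $\nu=\sigma$ one can take $n\le C\log T$.*

*Proof.* Let
$$U(s)=\Big(s+\frac{1-\nu}2\Big)\exp(-s).$$
Then $U+U'=\exp(-s)$, $U-U'=(2s-\nu)\exp(-s)$, and $U''=\big(s-\frac{3+\nu}2\big)\exp(-s)$. For $r\ge0$ and $0<k\le1$, write $s=kr$ and
$$P_\pm=U(s)+kU''(s)\pm U'(s).$$
Let $\psi(k)=(1-Lk)_+$, with $L\ge4$ to be chosen.

*Step 1: an integral inequality.* We have
$$P_-^2-\nu P_+^2\le G(s)+Ck(1+s^2)\exp(-2s),\qquad G(s)=\big((2s-\nu)^2-\nu\big)\exp(-2s).$$
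Direct differentiation shows that
$$k^{\nu-1}G(kr)=-\frac{\partial}{\partial k}\Big(k^\nu(1-\nu+2kr)\exp(-2kr)\Big).$$
Put $I=\int_0^{1/L}k^\nu\exp(-2kr)\,dk$. An integration by parts gives
$$\int_0^{1/L}\psi(k)k^{\nu-1}G(kr)\,dk\le-L(1-\nu)I .$$
Two further integrations by parts, whose boundary terms are non-positive, give
$$\int_0^{1/L}k^\nu s^2\exp(-2s)\,dk\le\tfrac14(\nu+1)(\nu+2)I .$$
We may therefore fix $L=L(\nu)$ so large that
$$\int_0^{1/L}\psi(k)k^{\nu-1}\big(P_-^2-\nu P_+^2\big)\,dk\le0\qquad\text{for all }r\ge0.\tag{5.1}$$
For $k\le1/(2L(1+r))$ we have $\psi\ge1/2$ and $P_+\ge(1-2k)\exp(-s)\ge c$. Hence also
$$\int_0^{1/L}\psi(k)k^{\nu-1}P_+^2\,dk\ge c(1+r)^{-\nu}.\tag{5.2}$$

*Step 2: discretization.* Let $T>L$ and $0<\eta\le1$. Put
$$k_j=T^{-1}\exp(j\eta),\qquad\omega_j^2=\eta\,(Tk_j)^\nu\psi(k_j),$$
for those $j\ge0$ with $k_j<1/L$. There are $n\le1+\eta^{-1}\log T$ such indices.

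Let $F$ be any of the functions $P_-^2-\nu P_+^2$, $P_+^2$, and $U'(s)^2$, regarded as a function of $k$. Let $\Psi(k)=(Tk)^\nu\psi(k)F(k)$. On $(0,1/L)$,
$$|\Psi(k)|+k|\Psi'(k)|\le C(Tk)^\nu\exp(-kr).$$
Each interval $[k_j,k_j\exp\eta]$ has measure $\eta$ for $dk/k$. The sum $\sum_j\omega_j^2F(k_j)$ thus differs from $\int_{1/T}^{1/L}\Psi\,dk/k$ by at most $\eta\int_0^{1/L}|\Psi'|\,dk$. The interval $(0,1/T)$ contributes at most $C$ to the integral. Setting $\Gamma=(T/(1+r))^\nu$, we obtain
$$\Big|\sum_j\omega_j^2F(k_j)-\int_0^{1/L}\Psi(k)\,\frac{dk}k\Big|\le C+C\eta\,\Gamma .\tag{5.3}$$

*Step 3: the solution.* Choose a smooth function $\chi$ that equals $0$ on $[0,1/2]$ and $1$ on $[3/4,1]$. Let $K=\operatorname{diag}(k_j)$ and
$$p_j(t)=\omega_j\,\chi(t/T)\,U(k_j(T-t)),\qquad e_j=-\dot p_j/k_j,\qquad g_j=p_j-\dot e_j .$$
The two differential equations hold by construction.

For $t\le3T/4$, the bounds $1/T\le k_j\le1$ give $|e_j|+|g_j|\le C\omega_j\exp(-k_jT/8)$. Hence $\|e\|^2+\|g\|^2\le C$ there.

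For $t\ge3T/4$, put $r=T-t$. Then $e_j=\omega_jU'(k_jr)$ and $g_j\pm e_j=\omega_jP_\pm(k_j)$. By (5.1)–(5.3),
$$\|g-e\|^2-\nu\|g+e\|^2\le C+C\eta\,\Gamma,\qquad\|g+e\|^2\ge(c-C\eta)\Gamma-C .$$
Taking $F=U'(s)^2$ and $r=0$ in (5.3) gives $\|e(T)\|^2\ge(c-C\eta)T^\nu-C$.

If $\nu=2\sigma$, choose $\eta=1/T$. Then $\eta\Gamma\le1$, so $Q(e,g)\le C$. If $\nu=\sigma$, then
$$Q(e,g)\le C+\big(C\eta-\sigma(c-C\eta)\big)\Gamma ,$$
and a small $\eta$ that is independent of $T$ gives $Q(e,g)\le C$ and $n\le C\log T$. In both cases $\|e(T)\|^2\ge cT^\nu$ for large $T$. ∎

The second lemma turns a strict sector inequality into an objective function. It uses the familiar device of an extra coordinate that serves as a clock.

**Lemma 5.2.** *Let $e,g:[0,T]\to\mathbb R^n$ be smooth, with $g=\mu e$ on $[0,T/2]$ and $Q(e,g)<0$ on $[T/2,T]$. Let $\zeta:[0,T]\to\mathbb R$ be smooth with $\dot\zeta<0$. Then there is $f\in\mathcal C^\infty(\mathbb R\times\mathbb R^n)$ that satisfies (A3), equals $\mu\|\cdot\|^2/2$ outside a compact set, and obeys*
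$$f(0)=0,\qquad\nabla f(z,0)=(\mu z,0)\quad(z\in\mathbb R),\qquad\nabla^2f(\zeta(t),0)\,(0,e(t))=(0,g(t))\quad(0\le t\le T).$$

*Proof.* Let $v=g-\mu e$. By (2.1), $\|v\|<\frac12(\gamma-\alpha)\|e\|$ on $[T/2,T]$, so $e\neq0$ there. On that interval define
$$B=\frac{ev^\top+ve^\top-\langle e,v\rangle\,\mathrm{Id}}{\|e\|^2},$$
and let $B=0$ on $[0,T/2]$. The matrix $B(t)$ is symmetric and smooth in $t$, and $Be=v$.

When $e$ and $v$ are independent, $B$ acts on their span as $\|v\|/\|e\|$ times a reflection, and on the orthogonal complement as the scalar $-\langle e,v\rangle/\|e\|^2$. When they are dependent, its eigenvalues have modulus $\|v\|/\|e\|$. Thus $\max_t\|B(t)\|<(\gamma-\alpha)/2$. Extend $B\circ\zeta^{-1}$ to a smooth, compactly supported, symmetric matrix function $\hat B$ on $\mathbb R$ with the same strict bound.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi_\varepsilon(\xi)=\chi_0(\varepsilon\log\|\xi\|)$, with $\chi_\varepsilon(0)=1$, and
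$$f(z,\xi)=\frac\mu2\big(z^2+\|\xi\|^2\big)+\frac12\chi_\varepsilon(\xi)\langle\hat B(z)\xi,\xi\rangle .$$
The function $\chi_\varepsilon$ equals $1$ near the origin and vanishes for $\|\xi\|\ge\exp(-1/\varepsilon)$. It also satisfies $\|\xi\|\|\nabla\chi_\varepsilon\|+\|\xi\|^2\|\nabla^2\chi_\varepsilon\|=O(\varepsilon)$. Hence, uniformly as $\varepsilon\to0$,
$$\nabla^2f(z,\xi)=\mu\,\mathrm{Id}+\operatorname{diag}\big(0,\chi_\varepsilon(\xi)\hat B(z)\big)+o(1).$$
So (A3) holds for small $\varepsilon$. The remaining properties follow from the formula for $f$. ∎

**Theorem 5.3.** *Let $T\ge T_0(\alpha,\gamma)$. For each of the statements (i)–(iii) below, there exist:*

- *a finite-dimensional space $X=Y$ and a function $f\in\mathcal C^\infty(X)$ satisfying (A3);*
- *an operator $A$ with $\|A\|\le1$ and $\operatorname{cond}A\le\sqrt T$;*
- *distinct solutions $x,y$ of (ID), with right-hand sides $0$ and $b'$, such that $x(0)=y(0)$ and $\dot x(0)=-\nabla f(x(0))$;*

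*for which the statement holds.*

*(i) $b'=0$, $\dot x(0)-\dot y(0)=A^*\lambda$ with $\|\lambda\|=\sqrt T\,\delta$, and*
$$\|x(T)-y(T)\|\ge cT^\sigma\delta=cT^{\sigma-1/2}\|\lambda\| .$$

*(ii) $\dot y(0)=\dot x(0)$ and $\|x(T)-y(T)\|\ge cT^{\sigma+1/2}\|b'\|$.*

*(iii) $b'=0$, $\dim X\le C\log T$, and $\|x(T)-y(T)\|\ge cT^{\sigma/2}\delta$.*

*Proof.* Let $\phi$ solve
$$\ddot\phi+\mu\dot\phi+\phi/T=0,\qquad\phi(0)=0,\quad\dot\phi(0)=1 .$$
For large $T$, we have $\phi(t)=(\exp(-\rho_1t)-\exp(-\rho_2t))/(\rho_2-\rho_1)$, with $0<\rho_1\le2/(\mu T)$ and $\mu/2\le\rho_2\le\mu$. Hence $\phi\ge0$, and $\phi\ge c$ on $[T/4,T]$.

In cases (i) and (iii), set $u=\phi$ and $d_0=0$. In case (ii), set $u(t)=T^{-1/2}\int_0^t\phi$ and $d_0=1$. In all cases,
$$\ddot u+\mu\dot u+u/T=T^{-1/2}d_0,\qquad u(0)=0 .$$
The number $u_*=\min_{[T/2,T]}u$ is at least $c$ in cases (i) and (iii), and at least $c\sqrt T$ in case (ii).

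Take $(K,e,p,g)$ from Lemma 5.1, with $\nu=2\sigma$ in cases (i) and (ii), and $\nu=\sigma$ in case (iii). For $c_1>0$, put
$$\hat e=(u,\ c_1u_*e),\qquad\hat g=(\mu u,\ c_1u_*g).$$
Then $\hat g=\mu\hat e$ on $[0,T/2]$. Since $Q(u,\mu u)=-2(\mu-1)u^2$, on $[T/2,T]$ we have
$$Q(\hat e,\hat g)\le\big(Cc_1^2-2(\mu-1)\big)u_*^2<0$$
for a small $c_1=c_1(\alpha,\gamma)$. Let $f$ be given by Lemma 5.2 for $\hat e$, $\hat g$, and $\zeta(t)=\exp(-\mu t)$. On $X=\mathbb R\times\mathbb R\times\mathbb R^n$, let
$$A=\operatorname{diag}\big(0,\ T^{-1/2},\ K^{1/2}\big).$$
The curve $x=(\zeta,0,0)$ satisfies $\dot x+\nabla f(x)=0$ and $Ax=0$. It therefore solves (ID) with $b=0$ and the preselected velocity.

Let $y_\varepsilon$ solve (ID) with
$$b'=\varepsilon(0,d_0,0),\qquad y_\varepsilon(0)=x(0),\qquad\dot y_\varepsilon(0)=\dot x(0)+\varepsilon(0,\dot u(0),0).$$
Solutions depend smoothly on $\varepsilon$, and $Z=\partial_\varepsilon y_\varepsilon|_{\varepsilon=0}$ is the unique solution of
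$$\frac d{dt}\big(\dot Z+\nabla^2f(x)Z\big)+A^*\big(AZ-(0,d_0,0)\big)=0,\qquad Z(0)=0,\quad\dot Z(0)=(0,\dot u(0),0).$$
By construction, $(0,\hat e)$ solves this problem. Hence, for small $\varepsilon>0$,
$$\|x(T)-y_\varepsilon(T)\|\ge\frac\varepsilon2\|\hat e(T)\|\ge c\,\varepsilon\,u_*T^{\nu/2}.$$
In cases (i) and (iii), $\delta=\varepsilon$ and $\dot x(0)-\dot y_\varepsilon(0)=A^*(0,-\varepsilon\sqrt T,0)$. In case (ii), $\delta=0$ and $\|b'\|=\varepsilon$. All three statements follow. ∎

Statements (i) and (ii) show that none of the three powers of $t$ in Corollary 3.2 can be lowered. Statement (i) also shows that Theorem 4.1(i) is sharp, since $T^\sigma\ge(\operatorname{cond}A)^{2\sigma}$ and $T$ is arbitrarily large.

For large $m$, take $T=\exp(m/C)$ in (iii). This gives an amplification of at least $\exp(cm)$ with at most $m$ constraints, so Theorem 4.1(ii) is sharp up to the base of the exponential.

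The examples satisfy (4.3) with $\xi=0$ and $R\le C$. Hence the exponent $1-\sigma$ in Theorem 4.2(i) cannot be replaced by $1$.

**Corollary 5.4.** *There exist $A\in\mathcal B(\ell^2)$ and $f\in\mathcal C^2(\ell^2)$, satisfying (A3) and with $\nabla^2f$ globally $1$-Lipschitz, that have the following property. For every $t\ge T_0$, there are distinct solutions of (ID) with $b=b'$ and*
$$\|x(t)-y(t)\|\ge ct^\sigma\delta ,$$
*and there are distinct solutions with $\delta=0$ and*
$$\|x(t)-y(t)\|\ge ct^{\sigma+1/2}\|b-b'\| .$$

*Proof.* By continuity, each example in Theorem 5.3(i) and (ii) satisfies its inequality, with $c$ halved, for all $t$ near $T$. Countably many examples $(X_i,f_i,A_i)$ therefore cover $[T_0,\infty)$ in both cases.

Each $\nabla^2f_i$ is globally Lipschitz. Replacing $f_i$ by $R_i^2f_i(\cdot/R_i)$, with $R_i$ large, makes its Lipschitz constant at most $1$. This multiplies the solutions and right-hand sides by $R_i$ and preserves the inequalities.

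On the Hilbert sum $\bigoplus_iX_i\cong\ell^2$, let $A=\bigoplus_iA_i$ and $f(x)=\sum_if_i(x_i)$. The series converges because $f_i(0)=0$, $\nabla f_i(0)=0$, and (A3) holds. The uniform Lipschitz bound shows that $f$ is of class $\mathcal C^2$, with $1$-Lipschitz Hessian $\bigoplus_i\nabla^2f_i(x_i)$. A solution in $X_i$, extended by zero, is a solution in the sum. ∎

## 6. Further extensions

### 6.1. The Arrow–Hurwicz system

The flow of (AH) is non-expansive. Under (A3), its primal component contracts at an algebraic rate that is independent of $A$, even if there is no saddle point.

**Corollary 6.1.** *Any two solutions $(x,\lambda)$ and $(y,\lambda')$ of (AH) satisfy*
$$\|x(t)-y(t)\|\le C(1+t)^{-\frac{2\sqrt{\alpha\gamma}}{(\sqrt\alpha+\sqrt\gamma)^2}}\big(\|x(0)-y(0)\|+\|\lambda(0)-\lambda'(0)\|\big).$$
*No faster rate holds uniformly over all data satisfying (A1)–(A3).*

*Proof.* The exponent equals $\sigma-1/2$. Both $x$ and $y$ solve (ID), and $p(0)=A^*(\lambda'(0)-\lambda(0))$. The bound thus follows from Corollary 3.2. The solutions in Theorem 5.3(i) are the primal components of solutions of (AH) whose initial multipliers are $0$ and the vector $\lambda$ given there. This proves optimality. ∎

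### 6.2. The first-order dynamics

Without inertia, the monotonicity formula has no correction terms.

**Proposition 6.2.** *Let $A\ne0$, let $x,y$ solve (SD), and put $g=\nabla f(x)-\nabla f(y)$. Let $\varrho(t)=\varrho_0-at$. Then the function*
$$t\longmapsto\varrho(t)^{2\sigma}\big\langle(\mathrm{Id}+\varrho(t)A^*A)^{-1}g(t),g(t)\big\rangle$$
*is non-increasing as long as $\varrho(t)>0$. Consequently,*
$$\|g(t)\|\le\sqrt2\,\big(1+a\|A\|^2t\big)^\sigma\|g(0)\|,\qquad t\ge0 .$$
*The exponent $\sigma$ cannot be lowered uniformly over all data satisfying (A1)–(A3).*

*Proof.* With $e=x-y$, we have $\dot g=-Ke$. Put $w=J_\varrho g$ and $W=\varrho\langle w,g\rangle$. Identity (3.2), with $p=g$, $\theta=a$, and $d=0$, together with (2.1), gives
$$\dot W+\frac2\varrho W=-a\|w\|^2+2\langle w,e+g\rangle-2\langle e,g\rangle\le-a\Big\|w-\frac{e+g}a\Big\|^2\le0 .$$
Thus $\varrho^{-2/a}W=\varrho^{2\sigma}\langle w,g\rangle$ is non-increasing. For the estimate, take $\varrho_0=\|A\|^{-2}+at$, so that $J_{\varrho(t)}\ge\mathrm{Id}/2$.

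For optimality, repeat the construction of Theorem 5.3(i) with three changes.

1. In Lemma 5.1, take $g_j=p_j$ and drop the equation $\dot e=p-g$. This removes the term $kU''$ from $P_\pm$, and all the estimates remain valid.
2. Take $u(t)=\exp(-t/(\mu T))$, which solves $\mu\dot u+u/T=0$ and has $u_*\ge c$.
3. Replace the first diagonal entry of $A$ by $1$, and take $\zeta(t)=\exp(-t/\mu)$.

Then $x=(\zeta,0,0)$ solves (SD) with $b=0$, and $(0,\hat e)$ solves its linearization
$$\frac d{dt}\big(\nabla^2f(x)Z\big)+A^*AZ=0,\qquad Z(0)=(0,1,0).$$
Perturbing $x(0)$ by $\varepsilon(0,1,0)$, with $\varepsilon$ small, yields two solutions with $\|A\|=1$ and $\|g(T)\|\ge cT^\sigma\|g(0)\|>0$. ∎
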